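# Sparse recovery from bounded-degree matrices with any expansion above one half

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector $x$ from its sketch $Ax$ by $\ell_1$ minimization, where $A$ is binary and has a constant number $d$ of ones per column. Berinde and Indyk proved that this works if the graph of $A$ has vertex expansion above $5/6$. Results on LP decoding lower the requirement to $2/3$.

We show that, when the row degrees are also bounded, any expansion above $1/2$ is enough. At $1/2$, every decoder can fail. In particular, random matrices with three ones per column and $\Omega(n)$ rows recover all vectors with $cn$ non-zero entries, for a constant $c>0$.

We also determine two limits of random sparse matrices. For fixed degrees $3\le d<D$, the $\ell_p/\ell_1$ guarantee at linear sparsity has its threshold at $p=1+\log(d-1)/\log(D-1)$. For independent columns, sparsity $k=n^\beta$ and $d=5,8,11,\dots$, the threshold sketch length is $k(n/k)^{3/(d+1)+o(1)}$, while the best decoder has exponent $2/d$.

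## 1 Introduction

A linear sketch of a signal $x\in\mathbb R^n$ is the vector $Ax$, where $A$ is an $m\times n$ matrix and $m<n$. In sparse recovery, we want to compute from $Ax$ an estimate $x^\#$ whose error is comparable to $\sigma_k(x)$, the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. A decoder has the *$\ell_p/\ell_1$ guarantee of order $k$* if
$$\|x^\#-x\|_p\le Ck^{1/p-1}\sigma_k(x)\qquad\text{for all }x,$$
with $C$ independent of $n$. The standard decoder is the linear program
$$(P_1)\qquad \min\|x^\#\|_1\ \text{ subject to }\ Ax^\#=Ax .$$
For Gaussian matrices it has the $\ell_2/\ell_1$ guarantee with $m=O(k\log(n/k))$ [CRT06].

Berinde and Indyk [BI08] (see also [BGIKS08]) proved the $\ell_1/\ell_1$ guarantee for adjacency matrices of expanders. Their theorem needs every small set $X$ of columns to meet at least $(1-\epsilon)d|X|$ rows, with $\epsilon<1/6$. They also reported that the choice of $d$ had little effect in practice. Most of their experiments use $d=8$, and $d=4$ behaves similarly, although such matrices do not satisfy the theorem. This raises two questions. How much expansion does $(P_1)$ really need? And how close to dense matrices can one get with constant $d$?

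| Paper | Condition | Result |
|---|---|---|
| [BI08, BGIKS08] | $\epsilon<1/6$ | $\ell_1/\ell_1$ by LP |
| [FMSSW07] with [DSV12] | $\epsilon<1/3-1/(3d)$ | $\ell_1/\ell_1$ by LP |
| [Vid13a] with [DSV12] | $\epsilon<1/3$ | $\ell_1/\ell_1$ by LP |
| [GMM22] | $\epsilon D^{p-1}$ below a small constant | $\ell_p$ restricted isometry |
| This paper | $\epsilon<1/2$, bounded degrees | $\ell_1/\ell_1$ by LP |
| This paper | $\epsilon(D-1)^{p-1}<1-\epsilon$, bounded degrees | $\ell_p/\ell_1$ by LP |

Figure 1: Expansion conditions that give guarantees for all signals, at a sparsity proportional to the size of the expanding sets. Here $D$ bounds the number of ones in a row. Integrality conditions are omitted.

Figure 1 lists the closest results known to us. The value $1/2$ is a natural limit, since at $\epsilon=1/2$ two columns may coincide. The earlier conditions do not apply to random matrices with $d=3$, because a connected set of $j$ columns then meets at most $2j+1$ rows. Weaker hypotheses suffice for other tasks, such as recovering non-negative signals with perturbed matrices [KDXH11], or signals with random supports [ADS09, DSV12].

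Our contribution has three parts.

**The expansion threshold.** If the row and column degrees are bounded, every $\epsilon<1/2$ suffices (Theorem 2). The approximation factor can be made arbitrarily close to 2, and noise is tolerated. More generally, for real matrices of bounded degrees, $(P_1)$ matches every decoder that is stable under $\ell_1$ noise, up to a constant factor in the sparsity (Theorem 1). For the random matrices of [BI08], three ones per column suffice at linear sparsity (Theorem 3).

**The limits of constant $d$.** For random matrices with fixed degrees $3\le d<D$, put
$$\theta=\frac{\log(d-1)}{\log((d-1)(D-1))},\qquad p_c=\frac1{1-\theta}=1+\frac{\log(d-1)}{\log(D-1)} .$$
At linear sparsity, $(P_1)$ has the $\ell_p/\ell_1$ guarantee for $p<p_c$, and no decoder has it for $p>p_c$. The $\ell_2/\ell_1$ guarantee of dense matrices holds up to $k=n^{2\theta+o(1)}$ and no further (Theorem 4). For $d=8$ and $D=16$ we have $p_c\approx1.72$ and $2\theta\approx0.84$. Guruswami, Manohar and Mosheiff [GMM22] proved, for randomly signed matrices, that the behavior at $p=2$ is polynomially worse than in the dense case, with an unspecified constant in the exponent.

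For $k=n^\beta$ the rows have unbounded degree, and $(P_1)$ is no longer as good as the best decoder. Theorem 5 gives its exact exponent when $d\equiv2\pmod 3$. For the matrices with $d=8$ used in [BI08], the threshold is $k^{2/3}n^{1/3}$ rows for $(P_1)$ and $k^{3/4}n^{1/4}$ rows for the best decoder, up to factors $n^{o(1)}$.

**Codes.** The same argument shows that bounded-degree binary expander codes can be decoded by linear programming, and also in linear time, for any expansion above $1/2$ (Theorem 6).

Our tool is a fractional matching between columns and rows. Feldman et al. [FMSSW07] used such matchings to build a dual certificate in one step. We regard the matching as a linear operator. This operator is a contraction as soon as $\epsilon<1/2$, so it can be iterated or interpolated.

The results are asymptotic. The sparsity constants are small, and we do not claim that they predict the experiments of [BI08]. We do not treat $p=p_c$. For $d\not\equiv2\pmod3$, Theorem 5 only bounds the exponent of $(P_1)$.

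### 1.1 Notation

The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$. A column and a row are *neighbors* if their common entry is non-zero, and $N(X)$ is the set of neighbors of $X$. For a set $S$ of columns, let $B_0(S)=S$. Let $B_{t+1}(S)$ consist of $B_t(S)$ and all columns that share a row with a column in it. If columns have at most $d$ non-zero entries and rows at most $D$, then $|B_t(S)|\le(dD)^t|S|$.

We assume $d,D\ge2$. "With high probability" means with probability tending to 1.

## 2 Theory

### 2.1 Definitions

**Definition 1.** A binary matrix with $d$ ones per column is a *$(K,\epsilon)$-expander* if $|N(X)|\ge(1-\epsilon)d|X|$ for every set $X$ of at most $K$ columns. Here $K\le n$ is an integer and $0<\epsilon<1$.

Put $w=(1-\epsilon)d$.

**Definition 2.** An *assignment* on a set $U$ of columns is a function $f(i,r)\ge0$, defined for $i\in U$ and $r\in N(i)$, such that $\sum_rf(i,r)=w$ for every $i\in U$ and $\sum_if(i,r)\le1$ for every row $r$.

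By the fractional form of Hall's theorem, every set of at most $K$ columns of a $(K,\epsilon)$-expander has an assignment. Given one, define the $n\times n$ matrix $T$ by
$$T_{ij}=\frac1w\sum_{r\in N(i)\cap N(j)}f(i,r)\qquad(i\in U,\ j\ne i),$$
with all other entries zero. Write $T=T_{\rm in}+T_{\rm out}$, where $T_{\rm in}$ keeps the columns $j\in U$ and $T_{\rm out}$ keeps the others.

**Claim 1.** *The column sums of $T_{\rm in}$ are at most $\epsilon/(1-\epsilon)$, and those of $T_{\rm out}$ are at most $1/(1-\epsilon)$. If the rows of $A$ have at most $D$ ones, the row sums of $T$ are at most $D-1$.*

*Proof.* For $j\in U$,
$$\sum_iT_{ij}\le\frac1w\sum_{r\in N(j)}(1-f(j,r))=\frac{d-w}{w}.$$
For $j\notin U$ the sum is at most $d/w$. Finally, for $i\in U$ we have $\sum_jT_{ij}=\frac1w\sum_rf(i,r)(|N(r)|-1)\le D-1$. □

### 2.2 Uncertainty principles

A pair of non-negative vectors $\omega\in\mathbb R^n$, $\xi\in\mathbb R^m$ is *admissible* if
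$$\omega_i\le\xi_r+\sum_{j\in N(r)\setminus\{i\}}\omega_j\qquad\text{for all neighbors } i,r. \tag{1}$$
For every $y$, the pair $(|y|,|Ay|)$ is admissible. Averaging (1) with the weights $f(i,r)/w$ gives the coordinatewise inequality
$$\omega_U\le T_{\rm in}\omega_U+T_{\rm out}\omega_{U^c}+F\xi,\qquad F_{ir}=f(i,r)/w. \tag{2}$$
If $y$ is supported on $U$, summing (2) yields the inequality of [BGIKS08]:
$$\|Ay\|_1\ge d(1-2\epsilon)\|y\|_1\qquad\text{for all $K$-sparse }y. \tag{3}$$

**Lemma 1.** *Let $A$ be a $(K,\epsilon)$-expander with at most $D$ ones per row. Let $p>1$ satisfy $\epsilon(D-1)^{p-1}<1-\epsilon$. There is $C_1=C_1(\epsilon,D,p)$ such that every admissible pair satisfies*
$$\|\omega\|_p\le C_1\left(K^{1/p-1}\|\omega\|_1+\|\xi\|_p\right).$$

*Proof.* The hypothesis implies $\epsilon<1/2$. By the Schur test, a non-negative matrix with column sums at most $c_1$ and row sums at most $c_\infty$ has norm at most $c_1^{1/p}c_\infty^{1-1/p}$ on $\ell_p$. Thus $T_{\rm in}$ has norm at most
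$$\kappa=\left(\frac{\epsilon(D-1)^{p-1}}{1-\epsilon}\right)^{1/p}<1.$$
Similarly, $T_{\rm out}$ has norm at most $D$. The matrix $F$ has norm at most 1, since $w\ge1$.

Let $U$ hold the $K$ largest coordinates of $\omega$. By (2),
$$(1-\kappa)\|\omega_U\|_p\le D\|\omega_{U^c}\|_p+\|\xi\|_p .$$
Every coordinate outside $U$ is at most $\|\omega\|_1/K$, so $\|\omega_{U^c}\|_p\le K^{1/p-1}\|\omega\|_1$. The lemma follows with $C_1=(D+1)/(1-\kappa)$. □

For every $\epsilon<1/2$, some $p>1$ satisfies the hypothesis. The next lemma applies to arbitrary real matrices.

**Lemma 2.** *Let the columns of $A$ have $\ell_1$ norm at most 1. Suppose that $\|Az\|_1\ge\lambda\|z\|_1$ for all $K$-sparse $z$, where $\lambda>0$. If $|B_t(S)|\le K$, then for every $y$,*
$$\|y_S\|_1\le(1+\lambda)^{-t}\|y\|_1+\|Ay\|_1/\lambda .$$

*Proof.* Write $B_j=B_j(S)$ and $M_j=\|y_{B_j}\|_1$. The vector $Ay_{B_j}$ is supported on $N(B_j)$. On those rows it equals $Ay-Ay_{B_{j+1}\setminus B_j}$. Hence, for $j<t$,
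$$\lambda M_j\le\|Ay\|_1+M_{j+1}-M_j .$$
Equivalently,
$$M_{j+1}-\|Ay\|_1/\lambda\ge(1+\lambda)\left(M_j-\|Ay\|_1/\lambda\right).$$
Iterate this inequality and use $M_t\le\|y\|_1$. □

### 2.3 LP recovery

From now on, $x$ and $x^\#$ are any vectors with $\|x^\#\|_1\le\|x\|_1$, and $y=x^\#-x$. For $(P_1)$ we have $Ay=0$. If the sketch has noise of norm at most $\delta$ and the constraint is relaxed by $\delta$, then $\|Ay\|\le2\delta$ in that norm.

Let $S$ hold the $k$ largest coordinates of $x$ in magnitude. As in [BI08], the triangle inequality gives
$$\|x^\#\|_1\ge\|x\|_1-2\sigma_k(x)+\|y\|_1-2\|y_S\|_1.$$
Therefore, for $\alpha<1/2$,
$$\|y_S\|_1\le\alpha\|y\|_1+\tau\quad\Longrightarrow\quad\|y\|_1\le\frac{2\sigma_k(x)+2\tau}{1-2\alpha}. \tag{4}$$

**Theorem 1.** *Let $A$ be a real matrix with at most $d$ non-zero entries per column and $D$ per row, whose columns have $\ell_1$ norm at most 1. Suppose that some map $\mathcal D$ satisfies $\|\mathcal D(Az+e)-z\|_1\le L\|e\|_1$ for all $K$-sparse $z$ and all $e$. For every $\eta>0$ there are $c,C>0$, depending only on $d,D,L,\eta$, such that for $k\le cK$,*
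$$\|x^\#-x\|_1\le(2+\eta)\sigma_k(x)+C\|A(x^\#-x)\|_1. \tag{5}$$

*Proof.* Taking $z=0$ and $e=0$ gives $\mathcal D(0)=0$. Taking $e=-Az$ then gives $\|z\|_1\le L\|Az\|_1$. Choose $t$ so that $\alpha=(1+1/L)^{-t}$ satisfies $1-2\alpha\ge2/(2+\eta)$. Put $c=(dD)^{-t}$, and apply Lemma 2 and (4). □

**Theorem 2.** *Let $A$ be a $(K,\epsilon)$-expander with $\epsilon<1/2$ and at most $D$ ones per row. Let $\eta>0$, and let $p>1$ satisfy $\epsilon(D-1)^{p-1}<1-\epsilon$. There are $c,C>0$, depending only on $d,D,\epsilon,p,\eta$, such that for $k\le cK$ we have (5) and*
$$\|x^\#-x\|_p\le CK^{1/p-1}\sigma_k(x)+C\|A(x^\#-x)\|_p. \tag{6}$$

*Proof.* By (3), Lemma 2 applies to $A/d$ with $\lambda=1-2\epsilon$. So (5) follows as in Theorem 1.

For (6), take $c$ small enough that $C_1c^{1-1/p}\le1/4$. Hölder's inequality and Lemma 1 give
$$\|y_S\|_1\le k^{1-1/p}\|y\|_p\le\tfrac14\|y\|_1+C_1k^{1-1/p}\|Ay\|_p .$$
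By (4), $\|y\|_1\le4\sigma_k(x)+4C_1k^{1-1/p}\|Ay\|_p$. Substitute this bound into Lemma 1. □

The condition $\epsilon<1/2$ cannot be relaxed. Duplicating one column of a $(K,1/4)$-expander produces a $(K,1/2)$-expander, under which two different 1-sparse vectors have the same sketch.

## 3 Random matrices

We consider two distributions, with $m\le n$.

- In the *independent model* of [BI08], the supports of the columns are independent uniform $d$-subsets of the rows.
- In the *biregular model*, $A$ is uniform among binary matrices with $d$ ones per column and $D$ per row. Here $d$ and $D$ are fixed, and $m=nd/D$.

The following estimate is standard.

**Claim 2.** *Fix $1<u<d$. There is $c>0$ such that, if $K=\lfloor cm(m/n)^{1/(u-1)}\rfloor$ tends to infinity, then in either model $A$ is a $(K,u/d)$-expander with high probability.*

*Proof.* Expose the $dj$ entries of $j\le K$ given columns one at a time. Each falls in a previously seen row with probability at most $2dj/m$. In the biregular case we use the configuration model, which is simple with probability bounded away from zero.

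More than $uj$ repetitions occur with probability at most $2^{dj}(2dj/m)^{uj}$. Multiply by $(en/j)^j$ and sum over $j$. For small $c$, the total is at most
$$\sum_{j\le K}\left[\tfrac12(j/K)^{u-1}\right]^j=o(1).\qquad\square$$

### 3.1 Three ones per column

**Theorem 3.** *For every $d\ge3$ and $\eta>0$ there are $b,c,C>0$ such that the following holds. If $1\le k\le cm(m/n)^b$ and $m\to\infty$, then with high probability a matrix from the independent model satisfies (5) for all $x,x^\#$ with $\|x^\#\|_1\le\|x\|_1$.*

*Proof.* Put $R=n/m$. Claim 2 with $u=4/3$ gives $\epsilon\le4/9$ and $K=\Theta(mR^{-3})$. This $K$ tends to infinity provided $b\ge5$. By (3), Lemma 2 and (4), it suffices to show that $|B_t(S)|\le K$ whenever $|S|\le k$, for a constant $t=t(\eta)$.

The number of columns meeting $j$ given rows is binomial with mean at most $djR$. By the Chernoff bound, it exceeds $6djR+3j\ln(em/j)$ with probability at most $(em/j)^{-2j}$. A union bound shows that, with high probability, this happens for no set of rows.

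Since $j\ln(em/j)\le2\sqrt{jm}$, every set $X$ of columns then satisfies
$$|B_1(X)|/m\le C_2R\sqrt{|X|/m},$$
where $C_2=C_2(d)\ge1$. By induction,
$$|B_t(S)|/m\le(C_2R)^2(k/m)^{2^{-t}}.$$
This is at most $K/m$ if $b=5\cdot2^t$ and $c$ is small. □

Two ones per column do not suffice when $n\ge4m$. The columns are then the edges of a multigraph on $m$ vertices. It has a bipartite subgraph of minimum degree 3, and hence an even cycle of length $O(\log m)$. Alternating signs along the cycle give a vector in the kernel.

### 3.2 Comparison with Gaussian matrices

We use a theorem of Brito, Dumitriu and Harris [BDH22]. In the biregular model with $3\le d<D$, put $a=\sqrt{D-1}$ and $b=\sqrt{d-1}$. With high probability, every non-zero singular value of $A$ other than $\sqrt{dD}$ lies in $[a-b-o(1),\,a+b+o(1)]$.

**Lemma 3.** *In this model, with high probability, $\ker A$ contains a vector $y$ with $\|y\|_\infty\ge1-d/D$ and $\|y\|_1\le n^{\theta+o(1)}$.*

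*Proof.* Let $P$ be the orthogonal projection onto $\ker A$. Its trace is at least $n-m$, so $P_{ii}\ge1-d/D$ for some $i$. Put $y=Pe_i$. We bound the decay of $y$ by polynomial approximation, as in [DMS84].

Take the Chebyshev polynomial of degree $t$ for the interval $[(a-b)^2-o(1),(a+b)^2+o(1)]$. Normalize it to equal 1 at zero, and multiply it by $1-\lambda/(dD)$, where $\lambda$ is the variable. The resulting polynomial $g_t$ satisfies $g_t(0)=1$, and $|g_t|\le2(b/a+o(1))^t$ at all non-zero eigenvalues of $A^TA$.

The vector $g_t(A^TA)e_i$ is supported on $B_{t+1}(\{i\})$. So the part of $y$ outside this set has $\ell_2$ norm at most $2(b/a+o(1))^t$.

At most $2(ab)^{2t}$ columns lie at distance exactly $t$ from $i$. Let $t_0$ be the least integer with $(ab)^{t_0}\ge\sqrt n$. Apply Cauchy–Schwarz to each distance $t\le t_0$, and once more to all remaining coordinates:
$$\|y\|_1\le C\sum_{t\le t_0}(ab)^t(b/a+o(1))^t+C\sqrt n\,(b/a+o(1))^{t_0}=(b^2+o(1))^{t_0}=n^{\theta+o(1)}.\qquad\square$$

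**Theorem 4.** *Fix $3\le d<D$ and $1\le p<\infty$. In the biregular model the following hold with high probability.*

*(a) If $p<p_c$, then $(P_1)$ has the $\ell_p/\ell_1$ guarantee for all $k\le cn$, where $c=c(d,D,p)>0$.*

*(b) If $p>p_c$, put $\tau=\theta/(1-1/p)<1$ and fix $\eta>0$. Then $(P_1)$ has the guarantee for $k\le n^{\tau-\eta}$. No decoder has it, with any fixed constant, for $k\ge n^{\tau+\eta}$.*

*Proof.* The inequality $p<p_c$ says that $(D-1)^{p-1}<d-1$. Choose $u>1$ with $(D-1)^{p-1}<(d-u)/u$. Claim 2 gives an $(\Omega(n),u/d)$-expander, and Theorem 2 proves (a).

For (b), apply (6) with an exponent $p'<p_c$:
$$\|x^\#-x\|_p\le\|x^\#-x\|_{p'}\le Cn^{1/p'-1}\sigma_k(x).$$
Since $1-1/p'\to\theta$ as $p'\to p_c$, this proves the positive statement.

Conversely, a decoder with the guarantee maps the zero sketch to zero. Hence $\|y\|_p\le Ck^{1/p-1}\|y\|_1$ on $\ker A$. Lemma 3 then forces $k^{1-1/p}\le n^{\theta+o(1)}$. □

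### 3.3 The number of measurements

We now use the independent model with
$$k=\lfloor n^\beta\rfloor,\qquad m=\lfloor k(n/k)^{1/u}\rfloor, \tag{7}$$
where $0<\beta<1$ and $u>1$ are fixed. A larger $u$ means a shorter sketch.

To construct hard signals we use the threshold theorem of Frankston, Kahn, Narayanan and Park [FKNP21], in the following form. Let $H$ be a random subset of a finite set $X$, with $|H|\le s$. Suppose that $\Pr[J\subset H]\le\pi^{|J|}$ for every $J\subset X$. Then a uniform subset of $X$ of a given size at least $C_0\pi|X|\log s$ contains a possible value of $H$, with probability tending to 1 as $s\to\infty$. The constant $C_0$ is absolute.

**Lemma 4.** *Assume (7). Let $g$ be an integer with $3\le g\le d$ and $g<2u$, and let $s$ be the largest even integer at most $k$. Put $h=0$ if $g=d$. Otherwise put $h=\lfloor\eta s\rfloor$, for a sufficiently small constant $0<\eta\le1/4$. With high probability, one of the following holds for the first $\lfloor n/2\rfloor$ columns.*

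*(i) Two of them coincide.*

*(ii) They support a vector $x$ with $s$ non-zero entries, each $\pm1$, such that $Ax=1_{Z^+}-1_{Z^-}$ for disjoint sets $Z^+,Z^-$ of size $(d-g)s/2-h$.*

*Proof.* We first build a random *template*. Take $s/2$ positive and $s/2$ negative vertices, and join the two sides by $g$ independent uniform perfect matchings. If $g<d$, take one further random perfect matching and keep its edges at the first $h$ positive vertices.

A given set of $j\le s/4$ vertices spans at least $3j/2$ edges with probability at most $2^{dj}(4j/s)^{3j/2}$. Multiply by $(es/j)^j$ and sum. For a small $\alpha=\alpha(d)>0$, we find that with probability at least $1/2$ every non-empty set of $j\le\alpha s$ vertices spans fewer than $3j/2$ edges. Condition on this event.

A set of $j>\alpha s$ vertices spans at most $gj/2+h$ edges. Hence every set of $j$ vertices spans at most $u'j$ edges, where $u'=g/2+\eta/\alpha$. Choose $\eta$ so that $u'<u$.

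Give each vertex $d$ numbered slots. An edge of the $l$-th matching occupies slot $l$ at both of its ends. Label the edges and the unoccupied slots with distinct uniformly random rows. Each vertex now carries a $d$-set of rows. These sets are distinct, because two vertices share at most two edges. Let $H$ be the family of these $s$ sets.

Fix a family $J$ of $j$ different $d$-sets with $\Pr[J\subset H]>0$. Each row lies in at most two of them. Let $\ell$ be the number of rows lying in two, so that $\ell\le u'j$.

There are at most $(s\cdot d!)^j$ ways to assign the sets to vertices and their rows to slots. Each consistent choice prescribes $\ell$ matching edges and $dj-\ell$ labels. Using $M(M-1)\cdots(M-l+1)\ge(M/e)^l$, and paying a factor 2 for the conditioning, we get
$$\Pr[J\subset H]\le2(s\cdot d!)^j\left(\frac{2e}s\right)^{\ell}\left(\frac em\right)^{dj-\ell}\le\left(\frac{Cs(m/s)^{u'}}{m^d}\right)^j.$$

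If the first $\lfloor n/2\rfloor$ columns are distinct, they form a uniform family of $d$-sets of that size. By (7), $s(m/s)^{u'}\log s=o(n)$. So the threshold theorem shows that, with high probability, they contain a possible value of $H$.

Give each of its columns the sign of its vertex. The rows that label edges cancel, and the remaining rows form $Z^+$ and $Z^-$. □

**Theorem 5.** *Fix $d\ge3$ and assume (7). In the independent model the following hold with high probability.*

*(a) If $u<\lfloor(d+1)/3\rfloor$, then $(P_1)$ has the $\ell_1/\ell_1$ guarantee of order $k$.*

*(b) If $u>\lceil(d+1)/3\rceil$, then some $k$-sparse vector is not the unique solution of $(P_1)$.*

*(c) If $u<d/2$, then some decoder has the $\ell_1/\ell_1$ guarantee of order $k$. If $u>d/2$, then no decoder recovers all $k$-sparse vectors.*

*Proof.* For $u<u'<d$, Claim 2 gives a $(K,u'/d)$-expander with $K/k\to\infty$.

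(a) We use the closure argument from the decoding of expander codes [FMSSW07, Vid13b]. Put $q=\lfloor(d+1)/3\rfloor$ and choose $u'\in(u,q)$. Start from a set $S$ of $k$ columns. Repeatedly add a column that has at least $q$ ones in rows already met. After $j$ additions, as long as $k+j\le K$, expansion gives
$$(d-u')(k+j)\le dk+(d-q)j.$$
So the process stops at a set $U$ of size $O(k)$. Every column outside $U$ has at most $q-1$ ones in $N(U)$. For $y\in\ker A$, (3) now gives
$$(d-2u')\|y_U\|_1\le\|Ay_U\|_1\le(q-1)\|y_{U^c}\|_1 .$$
Since $d-2u'>q-1$, we can apply (4) with a constant $\alpha<1/2$.

(c) If $u<d/2$, choose $u'\in(u,d/2)$. Let the decoder return a $k$-sparse $z$ that minimizes $\|Az-Ax\|_1$. Let $S$ hold the $k$ largest coordinates of $x$ in magnitude. By (3),
$$(d-2u')\|z-x_S\|_1\le\|A(z-x_S)\|_1\le2d\,\sigma_k(x).$$
If $u>d/2$, Lemma 4 with $g=d$ gives a non-zero $k$-sparse vector in the kernel.

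(b) Put $q=\lceil(d+1)/3\rceil\ge2$. If $2q\ge d$, part (c) applies. Otherwise use Lemma 4 with $g=2q$. In case (i) we are done. In case (ii), write $z=Ax$ and $\nu=|Z^+|$. Since $1\le d-2q\le q-1$,
$$s/2\le2\nu\le(q-1)s-2h. \tag{8}$$

Let $A'$ consist of the remaining $n'=\lceil n/2\rceil$ columns, which are independent of $x$. We will find $v$ with $A'v=z$ and $\|v\|_1<s=\|x\|_1$.

Set $\chi_i=\pm1$ if column $i$ of $A'$ has $q-1$ ones in $Z^\pm$ and all its other ones outside $Z^+\cup Z^-$. Otherwise set $\chi_i=0$. The expected number of columns of each sign is
$$M=\Theta\big(n(s/m)^{q-1}\big)=\Theta\big(m(m/s)^{u-q}\big),$$
so $M/m\to\infty$.

Put $v_0=\frac{\nu}{(q-1)M}\chi$. By symmetry $\mathbb E[A'v_0]=z$, since the two signs cancel in expectation outside $Z^+\cup Z^-$. By independence of the columns,
$$\mathbb E\|A'v_0-z\|_2^2\le2dM\left(\frac{\nu}{(q-1)M}\right)^2=O(s^2/M).$$
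Thus, with high probability,
$$\|A'v_0-z\|_2=o(s/\sqrt m),\qquad\|v_0\|_1=(1+o(1))\frac{2\nu}{q-1}.$$

It remains to remove the residual. For large $m$, a random column $a$ satisfies $\mathbb E[aa^T]\succeq\frac d{2m}I$ and $\|aa^T\|=d$. By the matrix Chernoff bound [Tro12], $A'A'^T\succeq\frac{n'd}{4m}I$, except with probability at most $me^{-n'/(16m)}=o(1)$. The minimum-norm solution of $A'v_1=z-A'v_0$ therefore satisfies
$$\|v_1\|_1\le\sqrt{n'}\,\|v_1\|_2=O(\sqrt m)\,\|z-A'v_0\|_2=o(s).$$
By (8), the vector $v=v_0+v_1$ has $\|v\|_1\le s-2h/(q-1)+o(s)<s$. □

## 4 Error-correcting codes

Attach to each row $r$ of $A$ a binary linear code on $N(r)$, of minimum distance at least $\Delta\ge2$. The *Tanner code* consists of the words that satisfy all these constraints. Parity checks give $\Delta=2$.

For parity checks, linear-time decoding was known for $\epsilon<1/4$ [SS96] and for $\epsilon<1/3+1/(6d)$ [Vid13b]. Cheng, Ouyang, Shangguan and Shen [COSS24] asked for the exact condition for general $\Delta$. They showed that $(1-\epsilon)\Delta>1$ is necessary in general and that $(1-\epsilon)\Delta>3$ is sufficient. Zhou and Guo [ZG25] replaced 3 by 2.

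**Theorem 6.** *Let $A$ be a $(K,\epsilon)$-expander with at most $D$ ones per row, where $d,D,\epsilon$ are fixed. There is a constant $c>0$ such that:*

*(a) If $\epsilon<1/2$, LP decoding of the parity-check code corrects any $cK$ errors.*

*(b) If $(1-\epsilon)\Delta>1$, a deterministic algorithm corrects any $cK$ errors in the Tanner code in time $O(n)$.*

*Proof.* (a) LP decoding corrects an error set $E$ if $\|\omega_E\|_1<\|\omega\|_1/2$ for every admissible pair $(\omega,0)$ with $\omega\neq0$ (see [DSV12]). For $|E|\le cK$ this follows from Lemma 1 and Hölder's inequality.

(b) After increasing $\epsilon$ slightly, we may assume that it is rational. Put $\widehat T=T/(\Delta-1)$. By Claim 1, the column sums of $\widehat T_{\rm out}$ are at most 2, and those of $\widehat T_{\rm in}$ are at most
$$\rho=\frac{\epsilon}{(1-\epsilon)(\Delta-1)}<1.$$
If a binary word $y$ satisfies every constraint adjacent to $i\in U$, then
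$$y_i\le(\widehat Ty)_i. \tag{9}$$

We describe one round of decoding. Let $E$ be the current error set and $t$ a large constant. Let $V=B_t(V_0)$, where $V_0$ is the set of columns adjacent to violated constraints. Then $|V|\le(dD)^{t+1}|E|\le K$ if $c$ is small.

*Most errors lie in $V$.* Use an assignment on $E$. For $i\in E\setminus V$ we can iterate (9) $t$ times with $y=1_E$, which gives $1\le(\widehat T_{\rm in}^t1_E)_i$. Summing over $i$, we get $|E\setminus V|\le\rho^t|E|$.

*Computing an assignment.* Write $w=w_1/w_2$ with positive integers $w_1,w_2$. Make $w_1$ copies of each column in $V$ and $w_2$ copies of each row in $N(V)$. By Hall's theorem, all column copies can be matched. For any fixed $\zeta>0$, a constant number of Hopcroft–Karp phases matches all but a $\zeta$ fraction of them, in time $O(|V|)$.

Let $U$ be the set of columns whose copies are all matched. The matching gives an assignment on $U$. For small $\zeta$ we have $|E\setminus U|\le2\rho^t|E|$.

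*Local decisions.* With the assignment on $U$, put
$$W=\widehat T_{\rm in}^t+\sum_{l<t}\widehat T_{\rm in}^l\widehat T_{\rm out}.$$
For each $i\in U$, consider the patterns of flips on $B_t(\{i\})$ after which all constraints adjacent to $B_{t-1}(\{i\})$ hold. By exhaustive search, choose such a pattern $e'$ that minimizes $(We')_i$. Mark $i$ if $e'_i=1$. Then flip all marked bits simultaneously.

The restriction of $1_E$ is one of the patterns considered. Iterating (9) for $y=e'\oplus1_E$ gives
$$y_i\le(Wy)_i\le(We')_i+(W1_E)_i\le2(W1_E)_i.$$
The number of errors after the round is therefore at most
$$|E\setminus U|+2\|W1_E\|_1\le\left(4+\frac8{1-\rho}\right)\rho^t|E|\le|E|/2 .$$

A round takes time $O(|E|)$, including the update of the list of violated constraints. The initial list takes time $O(n)$, so the total is $O(n)$. □

The exponent $\theta$ also has a meaning for codes. Koetter and Vontobel [KV03] showed that every $(d,D)$-regular code with $3\le d<D$ has an admissible pair $(\omega,0)$ with $\|\omega\|_1^2/\|\omega\|_2^2=O(n^{2\theta})$. By Lemma 1 and Claim 2, for a random regular code this ratio is, with high probability, always at least $n^{2\theta-o(1)}$. So their exponent is attained.
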